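# ADAPTIVE ESTIMATION AT ALMOST ALL SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a parameter with values in a separable metric space from an i.i.d. sample of size $n$. Adaptation to an unknown class can cost a logarithmic factor, or even a power of $n$. We show that, for each distribution, this price can be confined to a negligible set of sample sizes.

Suppose that the classes have a finite-dimensional index, that their minimax risks are powers of $n$ times regularly varying functions of $\ln n$, that an error $\eta$ on the index costs at most a factor $n^{O(\eta)}$, and that one estimator converges polynomially on every class. Then a single estimator has risk at most $1+o(1)$ times the minimax risk outside a set $E$ of sample sizes. This set depends on the distribution, but $\sum_{n\in E}1/(n\ln n)$ is bounded uniformly on each class.

In this generality the weight $1/(n\ln n)$ is optimal. Index sets of metric entropy $O(\eta^{-\alpha})$ are allowed for $\alpha<1$, and the result fails for $\alpha=1$. For pointwise estimation on anisotropic Hölder spaces in white noise, we attain in this sense the minimax risk, with its exact constant, on all the spaces simultaneously.

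## 1 Introduction

### 1.1 Model

We observe independent variables $X_1,\dots,X_n$ with law $P$. The target $\theta(P)$ belongs to a separable metric space $(\mathbb T,\rho)$, whose open balls are denoted by $B(x,a)$. The law $P$ belongs to one of the classes $\Sigma(\varkappa)$, $\varkappa\in\mathcal I$. An estimator is a sequence $T=(T_n)$ of possibly randomized statistics.

Our leading example is the estimation of $f(t)$, $t\in(0,1)^d$, from
$$X(dx)=f(x)\,dx+n^{-1/2}W(dx),\qquad x\in[0,1]^d. \tag{1}$$
By sufficiency, this amounts to observing $n$ independent trajectories with noise level one.

### 1.2 Quality of estimation. Minimax approach

Fix $q\ge1$ and put
$$R_n(T,P)=\big(\mathbf E_P\,\rho(T_n,\theta(P))^q\big)^{1/q},\qquad N_n(A)=\inf_T\ \sup_{\varkappa\in A}\ \sup_{P\in\Sigma(\varkappa)}R_n(T,P).$$
Thus $N_n(\varkappa)=N_n(\{\varkappa\})$ is the minimax risk when $\varkappa$ is known.

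### 1.3 Adaptive point of view

Can one estimator attain $N_n(\varkappa)$ for every $\varkappa$? Often it cannot. A logarithmic factor is lost in pointwise estimation (Lepski [15], Brown and Low [3]) and for quadratic functionals [8]. For some collections of classes a power of $n$ is lost [5].

Much of the theory is therefore devoted to computing the price. Sharp constants were found in [17, 22]; see [21] for a recent treatment. Klutchnikoff [14] solved the problem for anisotropic Hölder spaces, where $n$ has to be replaced by $n/\ln n$. To define the best rate, he required that the set of $\varkappa$ on which it can be improved be small. His procedure, like those of [13, 16], compares estimators through auxiliary estimators built from the structure of the problem.

In all these lower bounds the unfavourable distribution changes with $n$. We apply the principle of small exceptional sets to the sample size, and ask: *at how many values of $n$ can one distribution make us pay?*

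Several earlier results are related to this question. Brown, Low and Zhao [4] showed that asymptotics at a fixed function can differ from uniform ones. Averaging the loss over a neighbourhood of $t$ can remove the logarithm [6]. Accumulating predictive risk over time reconciles consistent model selection with minimax rates [9]. Resampling at smaller sizes is used to tune estimators and to estimate rates, when the risk has an asymptotic expansion or the estimator has a limit law [1, 11]. Arbitrary estimators can be aggregated under global losses [10]. We know of no earlier answer to the question above.

### 1.4 Our results

1. From any sequence of estimators, the first of which converges polynomially, we build one estimator that matches every regular rate attained, or well approximated, by the sequence. It does so with constant $1+o(1)$, outside a set $E$ with $\sum_{n\in E}1/(n\ln n)\le C$ (Theorem 1). Only upper bounds on risks are assumed, and the procedure does not know them.

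2. Consequently, under conditions (S1)–(S3) of Section 3, adaptation is free outside such a set (Theorem 2). No nestedness, linearity or commutativity is needed. The theorem covers problems in which the classical price is a power of $n$.

3. In model (1), one estimator attains in this sense the exact minimax risk on every anisotropic Hölder space. For smoothness in a compact range and bounded radius, it can also keep the usual logarithmic rate at every $n$ (Theorem 3).

4. On the Hölder scale the exceptional set cannot be made finite (Theorem 4). In Theorem 2, neither the weight $1/(n\ln n)$ nor the entropy exponent can be improved (Theorem 5).

## 2 Basic definitions

### 2.1 Definition of the optimality

For a set $E$ of integers, let
$$\mu(E)=\sum_{n\in E,\ n\ge2}\frac1{n\ln n}.$$
The total mass of $\mu$ is infinite. By Kronecker's lemma, a set of finite measure has logarithmic density zero: $\sum_{n\in E,\,n\le x}1/n=o(\ln x)$.

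**Definition 1.** An estimator $T$ attains $\psi=(\psi_n)$ *almost always* on $\Sigma$ if, for some sequence $\epsilon_n\to0$,
$$\sup_{P\in\Sigma}\ \mu\{n:\ R_n(T,P)>(1+\epsilon_n)\psi_n\}<\infty .$$

The tolerance and the size of the exceptional set are controlled uniformly. Only the location of the set is free to depend on $P$.

**Definition 2.** A *regular rate* is a sequence of the form $\psi_n=n^{-r}\Lambda(\ln n)$ for large $n$, where $r>0$ and $\Lambda$ is positive, measurable and regularly varying at infinity.

An example is $(C+o(1))\,n^{-r}(\ln n)^a(\ln\ln n)^b$ with $C>0$. We use two standard facts [2]:
$$\ln\Lambda(y)=O(\ln y),\qquad \Lambda(y')/\Lambda(y)\to1\quad\text{as } y\to\infty,\ y'/y\to1. \tag{2}$$

### 2.2 Anisotropic Hölder spaces

Let $\beta\in(0,\infty)^d$ and $L>0$, and let $\nu_i$ be the largest integer strictly less than $\beta_i$. As in [14], $H(\beta,L)$ consists of the functions on $\mathbf R^d$, supported in $[0,1]^d$, whose restriction $g$ to any line parallel to the $i$-th axis satisfies
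$$\sum_{s\le\nu_i}\|g^{(s)}\|_\infty\le L,\qquad |g^{(\nu_i)}(y)-g^{(\nu_i)}(z)|\le L|y-z|^{\beta_i-\nu_i}.$$
We put $1/\bar\beta=\sum_i1/\beta_i$ and $r(\beta)=\bar\beta/(2\bar\beta+1)$. It is classical that $N_n(\beta,L)\asymp n^{-r(\beta)}$ in model (1).

## 3 Our goal

We want to attain $\psi(\varkappa)$ almost always on $\Sigma(\varkappa)$, for all $\varkappa$ at once, under the following conditions.

**(S1)** There is an estimator whose maximal risk on each $\Sigma(\varkappa)$ is $O(n^{-r_0})$ for some $r_0=r_0(\varkappa)>0$.

**(S2)** The set $\mathcal I$ is a countable union of metric spaces $\mathcal I_l$. Each of them can be covered by $\exp(O(\eta^{-\alpha}))$ sets of diameter at most $\eta$, as $\eta\to0$, for some $\alpha=\alpha_l\in(0,1)$.

**(S3)** For each $l$ and $\varkappa\in\mathcal I_l$, the rate $\psi(\varkappa)$ is regular. Moreover there are $\lambda,\eta_0,n_0>0$ such that the closed ball $A$ of $\mathcal I_l$ with centre $\varkappa$ and radius $\eta$ satisfies
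$$N_n(A)\le n^{\lambda\eta}\,\psi_n(\varkappa)\qquad\text{for } 0<\eta\le\eta_0,\ n\ge n_0.$$

Every subset of a Euclidean space satisfies (S2). Condition (S3) concerns non-adaptive estimation: it bounds the effect of slightly misspecifying $\varkappa$. If it holds with $\psi_n(\varkappa)\asymp N_n(\varkappa)$, we obtain the minimax rate. If it holds with $\psi_n(\varkappa)\sim N_n(\varkappa)$, we also obtain the minimax constant.

## 4 Adaptive procedure

### 4.1 Collection of estimators

Let $T^1,T^2,\dots$ be arbitrary estimators. We renumber the list so that its $b$-th member occupies all the positions $2^a(2b-1)$, $a\ge0$. The first member stays first. A set $A$ of positions has weight $w(A)=\sum_{i\in A}i^{-2}$.

Given $n'$ observations, we set aside an *auxiliary sample* of size $\lceil n'/\ln n'\rceil$. The other $n$ observations form the *main sample*. We have $n/n'\to1$, and each large $n$ comes from at most two values of $n'$. So neither regular rates nor Definition 1 are affected if we index the procedure by $n$, and we do so. For small $n$ we use $T^1$.

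### 4.2 Useful notations

Put $m_j=\lceil\exp(j+\ln^2j)\rceil$ and $p_j=\frac34-\frac1{8j}$ for $j\ge1$. Let $u$ be the largest integer with $u^9m_u\le n$, and let $J$ be the power of $2$ with $J\le u<2J$. Set
$$M=\big\lceil e^{J/\ln^{14}J}\big\rceil,\quad K=e^{\ln^3J},\quad D=\ln^4J,\quad \tau=\frac1{\ln J},\quad \Delta=\frac J{\ln^2J}.$$

In a finite family of points of $\mathbb T$, the *spread* of a point is the radius of the smallest closed ball around it that contains more than half of the family. A *median* is a point of the family with least spread [12, 20].

### 4.3 Procedure

#### 4.3.1 Localization

For $i\le M$ and $j\le u$, compute $T^i_{m_j}$ on $u^7$ disjoint blocks of the auxiliary sample. Let $\hat Q^i_j$ be the empirical law of these values. We say that $i\le M$ *supports* $x\in\mathbb T$ at exponent $s$ if
$$\hat Q^i_j\big(B(x,\ e^{-sj}+e^{-su})\big)\ge p_{u-1}\qquad\text{for all } j \text{ with } \max(\ln i,1/s)\le j\le u. \tag{3}$$

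Let $x_0$ be a median of the $u^7$ values of $T^1_{m_u}$, and put $\delta_k=4e^{-ku/J}$. For $k=1,\dots,J^2$, let $x_k$ be a point of $B(x_{k-1},\delta_{k-1})$ whose supporters at exponent $k/J$ have maximal weight. If no point of this ball has a supporter, stop without defining $x_k$.

Let $\hat k$ be the last index reached, and put $\hat x=x_{\hat k}$ and $\hat\delta=\delta_{\hat k}$.

Condition (3) is open in $x$. Each maximum is therefore attained on a fixed countable dense set, and the choices can be made measurably.

#### 4.3.2 Adaptive estimator

Let $y=\ln n$, and let $y_0$ be the largest multiple of $\Delta$ not exceeding $y$. For $i\le M$ and $y_0\le\ln m\le y-D$, compute $T^i_m$ on $\lfloor e^{D/2}\rfloor$ disjoint blocks of the auxiliary sample. Let $\hat\ell^i_m(s,x)$ be the resulting empirical version of
$$\ell^i_m(s,x)=\Big(\mathbf E_P\min\{m^s\rho(T^i_m,x),\,3K\}^q\Big)^{1/q}.$$

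A *candidate* is a positive multiple $s$ of $\tau/J$ such that $n^s\hat\delta\le K$. For each candidate put
$$\hat V(s)=\Big\{i\le M:\ \hat\ell^i_m(s,\hat x)\le1+\frac{4J+1-y}{J^2}\ \text{ whenever } y_0\le\ln m\le y-D\Big\}.$$
Let $\hat s$ be the largest candidate with $\hat V(\hat s)\neq\emptyset$. If there is none, take $\hat\theta=\hat x$.

Otherwise compute $T^i_n$ on the main sample for each $i\in\hat V(\hat s)$, and put
$$\xi_i=\begin{cases}T^i_n&\text{if }\rho(T^i_n,\hat x)\le2\hat\delta,\\ \hat x&\text{otherwise.}\end{cases}$$
The estimator $\hat\theta$ is drawn uniformly among the $\lceil(1-\tau)|\hat V(\hat s)|\rceil$ points $\xi_i$ of smallest spread.

### 4.4 Comments

The localization determines $\theta(P)$ digit by digit, by a vote among the estimators whose behaviour on small samples agrees with the digits already found. As in the weighted majority algorithm [18], a wrong vote discredits half of the remaining weight.

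Unlike in sequential prediction, the truth is never revealed. A wrong estimator may look reliable from $n$ up to a power of $n$. We therefore count errors separately for each exponent $s$ and integrate over $s$. This produces the measure $\mu$, together with an entropy integral reminiscent of chaining bounds for regret [7]. The second step recovers the exact constant.

The construction is asymptotic and is not meant for practical sample sizes.

### 4.5 Upper bound

**Theorem 1.** *Let $T^1,T^2,\dots$ be any estimators, and let $\hat\theta$ be built from them as above. Let $\psi$ be a regular rate, $r_0,H,n_0>0$ and $0<\alpha<1$. Let $\Sigma$ be the set of all $P$ such that:*

- **(A1)** *$R_n(T^1,P)\le n^{-r_0}$ for all $n\ge n_0$;*
- **(A2)** *for every $\eta\in(0,1]$, some $i\le\exp(H\eta^{-\alpha})$ satisfies $R_n(T^i,P)\le n^\eta\psi_n$ for all $n\ge n_0$.*

*Then $\hat\theta$ attains $\psi$ almost always on $\Sigma$.*

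The estimator depends on none of $\psi,r_0,H,n_0,\alpha$. Condition (A2) holds in particular, for a suitable $H$, when one member of the list has risk at most $\psi_n$.

**Theorem 2.** *Under (S1)–(S3), a single estimator attains $\psi(\varkappa)$ almost always on $\Sigma(\varkappa)$, for every $\varkappa\in\mathcal I$.*

**Theorem 3.** *Consider the estimation of $f(t)$ in model (1).*

1. *A single estimator attains the minimax risk $N_n(\beta,L)$ almost always on $H(\beta,L)$, for every $\beta\in(0,\infty)^d$ and $L>0$.*
2. *Let $0<b_*<b^*$ and $l^*>0$. There is an estimator which has this property for all $\beta\in[b_*,b^*]^d$ and $L\le l^*$, and which satisfies, uniformly in these parameters and in $n\ge2$,*
$$\sup_{f\in H(\beta,L)}R_n(\cdot,f)\le C\,(\ln n/n)^{r(\beta)}.$$

The last bound is the adaptive rate of [14], except at the smoothest class, where [14] has no logarithm.

**Remark.** Here is an example in which the classical price is polynomial. In model (1), for $\beta\in(0,1]^d$, assume smoothness at $t$ only:
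$$\|f\|_\infty\le1,\qquad |f(x)-f(t)|\le\max_i|x_i-t_i|^{\beta_i}.$$
Averages over boxes with half-sides $n^{-r(\beta)/\beta_i}$ give (S1), and (S3) with $\psi_n=Cn^{-r(\beta)}$. So Theorem 2 applies.

Now take $\beta\ne\beta'$ with $\bar\beta=\bar\beta'$, and let $U_\beta=\{x:\max_i|x_i-t_i|^{\beta_i}<\delta\}$. The functions $\delta\mathbf 1_{U_\beta}$ and $\delta\mathbf 1_{U_\beta\setminus U_{\beta'}}$ belong to the classes $\beta$ and $\beta'$ respectively. By the two-point bound, the minimax risk on the union is at least $cn^{-r(\beta\wedge\beta')}$, and $r(\beta\wedge\beta')<r(\beta)$.

## 5 Optimality

### 5.1 Results

**Theorem 4.** *In model (1), let $T$ be any estimator of $f(t)$ and let $L>0$.*

1. *For every $\beta$ there are $c>0$, independent of $T$, and $f\in H(\beta,L)$ such that $\mu\{n:R_n(T,f)\ge cN_n(\beta,L)\}=\infty$.*
2. *There are $\beta$ and $f\in H(\beta,L)$ such that $\limsup_n R_n(T,f)/N_n(\beta,L)=\infty$.*

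**Theorem 5.** *There are two families of Gaussian classes, with a real target, which satisfy (S1) and (S3) with $\psi_n(\varkappa)=Cn^{-1/4}\asymp N_n(\varkappa)$, and have the following properties.*

1. *In the first, $\mathcal I$ is a compact subset of $\mathbf R$. For every estimator $T$ and every positive sequence $\omega_n\to\infty$, there are a law $P$ in one of the classes and a set $E$ such that*
$$\sum_{n\in E}\frac{\omega_n}{n\ln n}=\infty\qquad\text{and}\qquad n^{1/4}R_n(T,P)\to\infty\ \text{ along } E.$$
2. *In the second, the covering bound in (S2) holds with $\alpha=1$, and the same conclusion holds with $\omega_n\equiv1$.*

### 5.2 Comments

By Theorem 4, the order of $N_n(\beta,L)$ remains optimal under Definition 1, and fixing $f$ is not enough to remove the price at all large $n$. We do not claim that the minimax constant is the smallest possible under Definition 1.

## 6 Proof of Theorem 1

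### 6.1 Introduction

Fix $P\in\Sigma$, and write $\theta=\theta(P)$ and $\psi_n=n^{-r}\Lambda(\ln n)$. Here and in the appendices, the constants $C$, the symbols $O$ and $o$, and the word "large" depend only on $(q,\psi,r_0,H,n_0,\alpha)$. We may assume that $n$ is large. Since $\ln n=u+O(\ln^2J)$, we have
$$J\le\ln n\le3J,\qquad \psi_n=\exp\big(-ru+O(\ln^2J)\big). \tag{4}$$

We remove two deterministic sets of sample sizes, one for each step of the procedure.

### 6.2 Lemmas

The following lemmas are proved in the appendices.

**Lemma 1.** *Let $(\xi_i)_{i\in V}$ be a finite nonempty family of points.*

1. *Suppose that more than half of them are at distance at most $a$ from $\theta$. Then these points have spread at most $2a$. Every point of spread at most $2a$ is at distance at most $3a$ from $\theta$.*
2. *Let $0<\tau\le1/4$ and $V'\subset V$ with $|V'|\ge(1-\tau^2)|V|$. The mean of $\rho(\xi_i,\theta)^q$ over the $\lceil(1-\tau)|V|\rceil$ points of smallest spread is at most $1+C\tau$ times its mean over $V'$.*

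The next lemma is the main step.

**Lemma 2.** *There is a set $E_1$ with $\mu(E_1)\le C$ such that, for $n\notin E_1$, with probability at least $1-e^{-u^2}$,*
$$\hat\delta\le K\psi_n\qquad\text{and}\qquad\rho(\hat x,\theta)\le\max(\hat\delta,\psi_n/3). \tag{5}$$

**Lemma 3.** *For large $J$ and each possible value of $y_0$, there are $i^*\le M$ and a multiple $s^*\ge r/2$ of $\tau/J$ such that, uniformly for $y_0\le\ln m\le y_0+\Delta$,*
$$\max\{R_m(T^{i^*},P),\ \psi_m\}\le m^{-s^*}\le(1+o(1))\,\psi_m .$$

Given $J$ and $y_0$, let $\mathcal S$ be the set of multiples of $\tau/J$ in $[s^*,\,s^*+\ln(6K)/J]$. It has $O(\ln^4J)$ elements. For real $z$, define the deterministic sets
$$V(s,z)=\Big\{i\le M:\ \ell^i_m(s,\theta)\le1+\frac{4J-z}{J^2}\ \text{ whenever } y_0\le\ln m\le z\Big\}.$$
They decrease as $z$ increases.

**Lemma 4.** *There is a set $E_2$ with $\mu(E_2)\le C$ such that, for $n\notin E_2$ and $y=\ln n$,*
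$$|V(s,y)|\ge(1-\tau^2)\,|V(s,y-D)|\qquad\text{for all } s\in\mathcal S. \tag{6}$$

### 6.3 Proof

Let $n\notin E_1\cup E_2$. Let $\Omega$ be the event on which (5) holds and
$$|\hat\ell^i_m(s,\theta)-\ell^i_m(s,\theta)|\le\frac1{2J^2}\qquad\text{for all } i\le M,\ s\in\mathcal S,\ y_0\le\ln m\le y-D. \tag{7}$$
This event depends only on the auxiliary sample.

By Hoeffding's inequality and $|a-b|^q\le|a^q-b^q|$, each inequality in (7) fails with probability at most $2\exp\{-2\lfloor e^{D/2}\rfloor(6KJ^2)^{-2q}\}$. There are $e^{O(J)}$ of them. Hence $\mathbf P(\Omega^c)\le2e^{-u^2}$.

**A) On $\Omega$, when $\hat\delta\le\psi_n/3$.** Then $\rho(\hat\theta,\theta)\le2\hat\delta+\rho(\hat x,\theta)\le\psi_n$.

**B) On $\Omega$, when $\hat\delta>\psi_n/3$.** Then $\rho(\hat x,\theta)\le\hat\delta$. By (5) and Lemma 3, $s^*$ is a candidate. Any candidate $s\ge s^*$ satisfies
$$n^{-s}\ge\psi_n/(3K)\ge n^{-s^*}/(6K),$$
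so it belongs to $\mathcal S$. For such $s$ and $\ln m\le y-D$, Minkowski's inequality gives
$$|\hat\ell^i_m(s,\hat x)-\hat\ell^i_m(s,\theta)|\le m^s\hat\delta\le Ke^{-rD/2}\le\frac1{2J^2}.$$
Together with (7) and $D\ge2$, this yields
$$V(s,y)\subset\hat V(s)\subset V(s,y-D). \tag{8}$$

Since $i^*\in V(s^*,y)$, the exponent $\hat s$ exists and $\hat s\ge s^*$. By (6) and (8), Lemma 1 applies with $V=\hat V(\hat s)$ and $V'=V(\hat s,y)$.

If $T^i_n$ is replaced by $\hat x$, then $\rho(T^i_n,\theta)>\hat\delta\ge\rho(\hat x,\theta)$. So in all cases
$$\rho(\xi_i,\theta)\le\min\{\rho(T^i_n,\theta),3\hat\delta\}\le n^{-\hat s}\min\{n^{\hat s}\rho(T^i_n,\theta),3K\}.$$
For $i\in V'$ we have $\ell^i_n(\hat s,\theta)\le1+3/J$. The two samples are independent. Hence the conditional expectation of $\rho(\hat\theta,\theta)^q$, given the auxiliary sample, is at most
$$(1+C\tau)(1+3/J)^q\,n^{-qs^*}\le(1+o(1))\,\psi_n^q .$$

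**C) On $\Omega^c$.** We always have $\rho(\hat\theta,x_0)\le2\hat\delta+\sum_{k\ge0}\delta_k\le16$. Let $\rho_a$, $a\le u^7$, be the distances from $\theta$ to the values of $T^1_{m_u}$. By Lemma 1, $\rho(x_0,\theta)$ is at most three times the second largest of them. By independence and (A1),
$$\mathbf E\rho(x_0,\theta)^{2q}\le9^q\sum_{a\ne b}\mathbf E\rho_a^q\,\mathbf E\rho_b^q\le9^qu^{14}.$$
The Cauchy–Schwarz inequality then gives $\mathbf E[\rho(\hat\theta,\theta)^q\mathbf 1_{\Omega^c}]\le Cu^7e^{-u^2/2}=o(\psi_n^q)$.

The three cases show that $R_n(\hat\theta,P)\le(1+o(1))\psi_n$ for $n\notin E_1\cup E_2$. ∎

## 7 Proof of Theorem 2

For $l,k\ge1$, cover $\mathcal I_l$ by sets $A_{l,k,j}$ of diameter at most $2^{-k}$, with $1\le j\le\exp(C_l2^{k\alpha_l})$. At position $2^l3^k(6j+1)$ of the list, put an estimator whose maximal risk over the classes indexed by $A_{l,k,j}$ is at most $N_n(A_{l,k,j})+e^{-n}$. Fill all the other positions, including the first, with the estimator of (S1).

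Let $\varkappa\in\mathcal I_l$. Then (A1) holds uniformly on $\Sigma(\varkappa)$. Given $\eta\le1$, take the least $k$ with $2^{-k}\le\min(\eta/\lambda,\eta_0)$, and a set $A_{l,k,j}$ containing $\varkappa$. The logarithm of its position is $O(\eta^{-\alpha_l})$. By (S3), condition (A2) holds with the regular rate $\psi_n(\varkappa)+e^{-n}\sim\psi_n(\varkappa)$. Theorem 1 concludes. ∎

## 8 Proof of Theorem 3

### 8.1 The whole scale

We check (S1)–(S3). The average of the observation over a cube of side $n^{-1/(2d)}$ around $t$ gives (S1).

For (S2), we use the sup-distance on countably many pieces of the following kind. The radius $L$ ranges over a compact subinterval of $(0,\infty)$. Each $\beta_i$ either is a fixed integer or ranges over a compact interval containing no integer.

**Regularity.** For $0<\lambda\le1$, put
$$Z_\lambda f(x)=\lambda f\big(t+(\lambda^{-1/\beta_i}(x_i-t_i))_{i\le d}\big).$$
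This operator maps $H(\beta,L)$ into itself. It multiplies $f(t)$ by $\lambda$ and $L^2$-distances by $\lambda^{1/(2r)}$, where $r=r(\beta)$.

If $n'\ge n$ and $\lambda=(n/n')^r$, observing $Z_\lambda f$ at size $n'$ is equivalent to observing $f$ at size $n$. Hence $n^rN_n(\beta,L)$ is nondecreasing. It is positive and bounded, so it has a positive limit, and $N_n(\beta,L)$ is a regular rate.

**Stability.** Fix $(\beta,L)$ and a large number $A$. Let $(\beta',L')$ be in the same piece, at distance at most $\eta\le1$, and let $f\in H(\beta',L')$. We claim that, for large $n$, there is a function $g$ with
$$g\in H(\beta,Ln^{C\eta}),\qquad \|g\|_\infty\le L+1,\qquad\|g-f\|_\infty\le n^{-A}. \tag{9}$$
Here $C$ and the threshold on $n$ do not depend on $\eta$ or $f$.

Let $h=n^{-A'}$. Apply to $f$ the operator $Z_{1-\sqrt h}$ associated with $\beta'$. This moves the support to distance at least $c\sqrt h$ from the boundary of the cube. Then convolve with a smooth compactly supported probability kernel of bandwidth $h$. The result $g$ satisfies
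$$g\in H(\beta',L'),\qquad\|g-f\|_\infty\le Ch^c,\qquad\|\partial_i^{\nu_i+1}g\|_\infty\le C/h.$$
For $A'$ large, the last two conditions in (9) hold.

For the first one, only the directions with $a=\beta_i-\nu_i<1$ need attention. Because of the support, it suffices to consider increments of $\partial_i^{\nu_i}g$ over lengths $v\le1$. If $v\le v_0=(Lh/C)^{1/(1-a)}$, such an increment is at most $Cv/h\le Lv^a$. If $v_0\le v\le1$, it is at most $L'v_0^{-\eta}v^a\le Ln^{C\eta}v^a$. This proves (9).

For $c\ge1$ we have $N_n(\beta,cL)\le cN_n(\beta,L)$, as one sees by dividing the observation by $c$ and adding noise. Take an estimator that is minimax up to $e^{-n}$ on $H(\beta,Ln^{C\eta})$, and truncate it to $[-L-1,L+1]$. The laws of the observation under $f$ and $g$ are within $n^{1/2-A}$ in total variation. So for $A$ large, the risk of this estimator at $f$ is at most
$$n^{C\eta}\big(N_n(\beta,L)+1/n\big).$$
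This is (S3) with $\psi_n=N_n(\beta,L)+1/n\sim N_n(\beta,L)$. Part 1 follows from Theorem 2.

### 8.2 A guarantee at every sample size

We project the estimator $\hat\theta$ of part 1 onto a data-driven interval.

**Kernel estimators.** Take a product kernel whose factors are bounded, supported close enough to $0$, have integral one, and have vanishing moments of orders $1,\dots,\lceil b^*\rceil$. For $k\in\mathbf N^d$, let $\hat f_k$ be the estimator of $f(t)$ with bandwidths $2^{-k_i}$. Write $f_k=\mathbf E\hat f_k$ and $|k|=\sum_ik_i$.

Let $f\in H(\beta,L)$. Taylor's formula in direction $i$ gives, as in [14, Lemma 4],
$$|f_{k+e_i}-f_k|\le A2^{-k_i\beta_i},$$
with a known constant $A$. For $z\ge0$, let $\beta_i(z)$ be the largest $a\le b^*$ such that
$$|f_{k+e_i}-f_k|\le A2^{-k_ia}+z2^{|k|/2}\qquad\text{for all } k. \tag{10}$$
The vector $\beta(z)$ is nondecreasing in $z$, and $\beta(z)\ge\beta$.

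Put $z_n=\gamma\sqrt{\ln n/n}$, with $\gamma\ge\max(A,1)$ large enough. With probability at least $1-n^{-q}$,
$$|\hat f_k-f_k|\le z_n2^{|k|/2}/3\qquad\text{whenever } 2^{|k|}\le2n.$$
We work on this event, with $n$ large.

Let $\hat\beta_i$ be the largest $a\in[b_*,b^*]$ for which (10) holds with $\hat f$ in place of $f$, with $z=2z_n$, and for $2^{|k|}\le n$. Take $b_*$ if there is none. Inequality (10) is automatic when $2^{|k|}>n$ and $z\ge z_n$. Therefore
$$\beta(z_n)\le\hat\beta\le\beta(3z_n).$$

**The interval.** For $a\in[b_*,b^*]^d$ and $0<\delta<1$, put $k(a,\delta)_i=\lceil a_i^{-1}\log_2(1/\delta)\rceil$. Then
$$z2^{|k(a,\delta)|/2}\le2^{d/2}\delta\qquad\text{if }\delta\ge z^{2r(a)}. \tag{11}$$
Summing (10) along an increasing lattice path gives
$$|f_k-f_{k(a,\delta)}|\le C(\delta+z2^{|k|/2})\qquad\text{if } a\le\beta(z)\text{ and }k\ge k(a,\delta). \tag{12}$$

Put $\hat\varphi=z_n^{2r(\hat\beta)}$ and $S=\hat f_{k(\hat\beta,\hat\varphi)}$. Define also the deterministic quantities
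$$z_n'=\frac1{\sqrt n\,\ln n},\qquad\beta'=\beta(z_n'),\qquad\delta=\max\big\{z_n^{2r(\beta')},\ (z'_n)^{2r(\beta)}\big\}.$$
We have $\beta\le\beta'\le\hat\beta$ and $\hat\varphi\le\delta\le z_n^{2r(\beta)}$. We now use (11) and (12) three times.

- With $(a,z)=(\hat\beta,3z_n)$, both $f_{k(\hat\beta,\hat\varphi)}$ and $f_{k(\beta',\delta)}$ are within $C\delta$ of $f_{k(\hat\beta,\delta)}$.
- With $(a,z)=(\beta',z'_n)$, $f_{k(\beta,\delta)}$ is within $C\delta$ of $f_{k(\beta',\delta)}$.
- With $(a,z)=(\beta,0)$ and $\min_ik_i\to\infty$, $f(t)$ is within $C\delta$ of $f_{k(\beta,\delta)}$.

By (11), the stochastic error of $S$ is at most $C\hat\varphi$. Thus $|S-f(t)|\le C_1\delta$, where $C_1$ does not depend on $(\beta,L,f)$.

The final estimator is obtained by projecting $\hat\theta$ onto $[S-2C_1\hat\varphi,\,S+2C_1\hat\varphi]$, and then onto $[-l^*,l^*]$. On our event its error is at most $3C_1\delta\le3C_1z_n^{2r(\beta)}$. The complement of the event adds at most $2l^*/n$ to the risk. This proves the uniform bound.

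**The projection rarely does harm.** If $\delta\le2z_n^{2r(\beta(3z_n))}$, the interval contains $f(t)$, and projecting does not increase the error. If $3C_1\delta\le N_n(\beta,L)$, the error is at most $N_n(\beta,L)$.

Suppose that neither condition holds. Since $(z_n')^{2r(\beta)}=o(N_n(\beta,L))$, we then have $\delta=z_n^{2r(\beta')}$ for large $n$. The function $\zeta(z)=r(\beta(z))-r(\beta)$ is nonnegative and nondecreasing, and the failure of the two conditions gives
$$\zeta(3z_n)-\zeta(z'_n)\ge\frac{\ln2}{\ln n},\qquad \zeta(z_n')\le\frac{C\ln\ln n}{\ln n}.$$

Consider such $n$ with $J\le\ln n<2J$. Two of them have disjoint intervals $[z_n',3z_n]$ as soon as their logarithms differ by $C\ln J$. By the two inequalities, at most $C\ln J$ of these intervals can be pairwise disjoint. So these $n$ have $\mu$-measure at most $C(\ln J)^2/J$, uniformly in $f\in H(\beta,L)$. This is summable over the powers of $2$. ∎

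## 9 Proofs of Theorems 4 and 5

**Lemma 5.** *Let $P_a$ and $\theta(P_a)$ depend measurably on $a\in\{0,1\}^{\mathbf N}$. Let $I_1,I_2,\dots$ be disjoint finite sets of integers, and let $\tilde\mu$ be a measure on the integers, finite on points, with $\sum_l\tilde\mu(I_l)=\infty$. Suppose that changing the digit $a_l$ moves the target by at least $d_l$ and, for $n\in I_l$, moves the law of the sample by at most $1/2$ in total variation. Then, for every estimator $T$, there is $a$ such that*
$$\sum_l\tilde\mu\{n\in I_l:\ R_n(T,P_a)\ge d_l/4\}=\infty.$$

*Proof.* Let $n\in I_l$. By the two-point bound, the risks at two sequences differing only in $a_l$ have sum at least $d_l/2$. So for uniformly distributed $a$, the inequality $R_n(T,P_a)\ge d_l/4$ has probability at least $1/2$.

Divide the $k$-th partial sum in the statement by $\sum_{l\le k}\tilde\mu(I_l)$. The ratio is at most $1$ and has mean at least $1/2$. By Fatou's lemma, its upper limit is positive for some $a$. ∎

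### 9.1 Proof of Theorem 4

**Part 1.** Take a smooth function $g$ supported in the cube and equal to a positive constant near $t$. Put $g_l=Z_{\lambda^l}g$, with $\lambda$ so small that $g_l$ is constant near the support of $g_{l+1}$. Let $f_a=\sum_{l\ge1}a_lg_l$.

Write $h_l=\lambda^{l/\beta_i}$ and $b=\beta_i-\nu_i$. The increments of $\partial_i^{\nu_i}g_l$ over a length $v$ are at most $C\min(h_l^b,h_l^{b-1}v)$. If $b<1$, their sum over $l$ is $O(v^b)$. If $b=1$, the functions $\partial_i^{\nu_i+1}g_l$ are uniformly bounded and have disjoint supports. So, after multiplying $g$ by a small constant, all the $f_a$ belong to $H(\beta,L)$, and $\|g\|_2\le1$.

Let $I_l=\{n:\lambda^{1-l}<n^{r(\beta)}\le\lambda^{-l}\}$. For $n\in I_l$, we have $\sqrt n\|g_l\|_2\le1$ and $g_l(t)\ge\lambda g(t)n^{-r(\beta)}$. Lemma 5 applies with $\tilde\mu=\mu$.

**Part 2.** Write $b$ for the isotropic smoothness $(b,\dots,b)$. The set $\{(b,f):0<b<1,\ f\in H(b,L)\}$ is closed in $(0,1)\times C([0,1]^d)$, so it is a Baire space. The risk is lower semicontinuous in $f$, so the subsets
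$$F_k=\{(b,f):\ R_n(T,f)\le kn^{-r(b)}\text{ for all }n\ge k\}$$
are closed.

If the claim fails, these subsets cover the space, and some $F_k$ has an interior point $(b,f)$. Shrinking $f$ slightly, we may assume that $f\in H(b,(1-c)L)$ for some $c>0$.

Take $b'<b$ close to $b$, and $g\in H(b',cL)$ with $g(t)>0$. Put $g_n=Z_{\lambda_n}g$, using the operator associated with $b'$ and $\lambda_n=2kn^{-r(b')}/g(t)$. Since $H(b,\cdot)\subset H(b',\cdot)$, we have $(b',f+g_n)\in F_k$ for large $n$.

Under $f$, the quantity $n^{r(b')}(T_n-f(t))$ tends to $0$ in probability. As $\sqrt n\|g_n\|_2$ is constant, contiguity gives the same under $f+g_n$. Hence $\liminf_n n^{r(b')}R_n(T,f+g_n)\ge2k$, a contradiction. ∎

### 9.2 Proof of Theorem 5

**The model.** Fix integers $0=k_0<k_1<\cdots$. One observation consists of independent Gaussian variables $Y_{p,v,j}$, indexed by $p\ge0$, $v\in\{0,1\}^{k_p}$ and $j\ge3^p$. They have means $\vartheta_{p,v,j}$ and standard deviations $\exp(j(1+3^{-p}))$.

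For $a\in\mathcal I=\{0,1\}^{\mathbf N}$, the class $\Sigma(a)$ consists of the laws for which some real number $\theta$ satisfies
$$|\vartheta_{p,v,j}-\theta|\le e^{-j}\qquad\text{whenever $v$ is a prefix of $a$}.$$
The target is $\theta=\lim_j\vartheta_{0,\emptyset,j}$.

The distance between $a\ne a'$ is $3^{-p}$, where $p$ is the largest integer such that their first $k_p$ digits agree. For the first family we take $k_p=p$. Then $\mathcal I$ is the Cantor set, up to an equivalent metric. For the second we take $k_p=3^p-1$. Then the entropy of $\mathcal I$ is $O(1/\eta)$.

**The assumptions.** The sample mean of $Y_{0,\emptyset,j}$ with $j=\lceil\frac16\ln n\rceil$ gives (S1).

For (S3), let $p$ be the least integer with $3^{-p}\le\eta$. The elements of a ball of radius $\eta$ share their first $k_p$ digits. Put $j=\lceil\frac14\ln n\rceil$ and $p'=\min(p,\lfloor\log_3j\rfloor)$, and let $v$ be the common prefix of length $k_{p'}$. Since $j3^{-p'}\le\max(j\eta,3)$, the sample mean of $Y_{p',v,j}$ has risk at most $Cn^{\eta-1/4}$.

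For the same $j$, compare the zero mean with the mean equal to $e^{-j}$ on the coordinates $(p,v,j')$ such that $v$ is a prefix of $a$ and $j'>j$, and zero elsewhere. Both belong to $\Sigma(a)$. Their squared standardized distance is at most $e^{-4j}\le1/n$. Hence $N_n(a)\asymp n^{-1/4}$.

**The lower bound.** Take a rapidly increasing sequence of integers $j_l$. Define $P_a$ by
$$\vartheta_{p,v,j}=\frac12\sum_{l:\ j_l<j}c_le^{-j_l},\qquad c_l=\begin{cases}v_l&\text{if }l\le k_p,\\ a_l&\text{if }l>k_p.\end{cases}$$
Then $P_a\in\Sigma(a)$, with $\theta=\frac12\sum_la_le^{-j_l}$.

Put $\eta_l=3^{-p}$ for $k_p<l\le k_{p+1}$. Changing $a_l$ moves $\theta$ by $d_l=e^{-j_l}/2$. It affects only the coordinates $(p',v,j)$ with $p'\le p$ and $j>j_l$, and there are at most $2^l$ such pairs $(p',v)$. So the squared standardized distance between the two means is at most $2^l\exp(-j_l(4+2\eta_l))$.

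Let $I_l=\{n:\ 4+\eta_l/2\le(\ln n)/j_l\le4+\eta_l\}$. If $j_l$ grows fast enough, then:

- the sets $I_l$ are disjoint, and $\mu(I_l)\ge\eta_l/20$;
- the total variation condition of Lemma 5 holds;
- $n^{1/4}d_l\ge\frac12e^{j_l\eta_l/8}$ on $I_l$, and this bound tends to infinity.

In the second family, $\sum_l\eta_l=\infty$. In the first, we take $j_l$ so large that also $\omega_n\ge1/\eta_l$ on $I_l$. In both cases Lemma 5 applies with $\tilde\mu\{n\}=\omega_n/(n\ln n)$. ∎

## A Proof of Lemma 1

The points within $a$ of $\theta$ are within $2a$ of each other, and any two strict majorities intersect. This proves part 1.

For part 2, let $b^q$ be the mean over $V'$, and put $a=(2/\tau)^{1/q}b$. By Markov's inequality, at least $(1-\tau/2)|V'|\ge(1-\tau)|V|$ points are within $a$ of $\theta$. By part 1, all the retained points have spread at most $2a$, and so they are within $3a$ of $\theta$. Their mean is therefore at most
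$$\frac{|V'|b^q+\tau^2|V|(3a)^q}{(1-\tau)|V|}\le\frac{1+2\cdot3^q\tau}{1-\tau}\,b^q.\qquad∎$$

## B Proof of Lemma 2

Let $Q^i_j$ be the law of $T^i_{m_j}$. For $s>0$ and integers $v\ge1$, put
$$G(s,v)=\Big\{i\ge1:\ Q^i_j\big(B(\theta,\ e^{-sj}+e^{-sv})\big)\ge p_v\ \text{ whenever }\max(\ln i,1/s)\le j\le v\Big\}.$$
These deterministic sets decrease in $s$ and in $v$.

**Step 1. Some positions are never lost.** By (A1), we can choose $0<s_0\le\min(r_0,r/2,1)$ so that $R_{m_j}(T^1,P)\le e^{-r_0j}/4$ for $j\ge1/s_0$. Markov's inequality gives
$$1\in G(s,v)\qquad\text{for all } s\le s_0\text{ and all }v. \tag{13}$$

For $s_0<s<r$, apply (A2) with $\eta=\min(r-s,1)$. We obtain an estimator whose risk at size $m_j$ is at most
$$m_j^{-s}\Lambda(\ln m_j)\le e^{-sj}e^{-s_0\ln^2j}\Lambda(\ln m_j)\le e^{-sj}/4\qquad\text{for } j\ge j_0,$$
where $j_0$ does not depend on $s$. After renumbering, this estimator has a copy at a position between $e^{j_0}$ and $4e^{j_0}\exp(H\eta^{-\alpha})$. That copy is tested only for $j\ge j_0$. Hence, for every $0<s<r$,
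$$\text{some } i \text{ with } \ln i\le C(r-s)^{-\alpha}\text{ belongs to } G(s,v)\text{ for all } v. \tag{14}$$

Put
$$F(s,v)=\ln\frac2{w(G(s,v))},\qquad\Gamma(v)=\int_0^rF(s,v)\,ds.$$
The function $F$ is nondecreasing in both variables, and $0\le F(s,v)\le C(r-s)^{-\alpha}$ for $s<r$. So $\Gamma$ is nondecreasing, and it is bounded because $\alpha<1$.

**Step 2. The exceptional set.** Put
$$c=\lceil5/s_0\rceil,\qquad k_-=\lfloor rJ\rfloor-2,\qquad k_+=\lceil rJ+\ln^3J\rceil,$$
and $W(s,v)=w(G(s,v)\cap[1,M])$. For $J\le u<2J$ and $1\le k\le k_+$, call the pair $(k,u)$ *unstable* if
$$W(k/J,u-c)>0\qquad\text{and}\qquad W(k/J,u)\le\tfrac12W(k/J,u-c).$$
We count the unstable pairs for a fixed large $J$.

*Pairs with $k>k_-$.* The function $W(k/J,\cdot)$ is nonincreasing, and its nonzero values lie in $[M^{-2},2]$. So for each $k$, each residue class modulo $c$ contains $O(\ln M)$ unstable values of $u$. This gives $O(\ln^3J\,\ln M)$ pairs.

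*Pairs with $k\le k_-$.* Let $s=k/J$. By (14), $w(G(s,v))\ge e^{-CJ^\alpha}\ge4/M$ for all $v$. The positions beyond $M$ have total weight at most $1/M$. Instability therefore implies $w(G(s,u))\le\frac34w(G(s,u-c))$, that is,
$$F(s,u)-F(s,u-c)\ge\ln(4/3).$$
The sum of the left side over $J\le u<2J$ is at most $c\,[F(s,2J)-F(s,J/2)]$.

By monotonicity in $s$, and since $(k_-+1)/J\le r-1/J$,
$$\frac1J\sum_{k=1}^{k_-}F(k/J,2J)\le\int_0^{k_-/J}F(s,2J)\,ds+CJ^{\alpha-1},$$
$$\frac1J\sum_{k=1}^{k_-}F(k/J,J/2)\ge\int_0^{k_-/J}F(s,J/2)\,ds.$$

Combining the two ranges of $k$, we obtain
$$\frac1J\,\#\{\text{unstable pairs}\}\le C\big[\Gamma(2J)-\Gamma(J/2)+J^{\alpha-1}+\ln^{-11}J\big].$$
The right side has a bounded sum over the powers of $2$.

Let $E_1$ consist of the small $n$ and of those $n$ whose value of $u$ belongs to an unstable pair. The integers $n$ with a given $u$ have measure $O(1/u)$. Hence $\mu(E_1)\le C$.

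**Step 3. Supporters.** The Dvoretzky–Kiefer–Wolfowitz inequality [19] states that an empirical distribution function based on $B$ observations deviates uniformly by more than $x$ with probability at most $2e^{-2Bx^2}$. Hence, with probability at least $1-2uMe^{-u^3/32}\ge1-e^{-u^2}$,
$$|\hat Q^i_j(B(\theta,a))-Q^i_j(B(\theta,a))|\le\frac1{8u^2}\qquad\text{for all } i\le M,\ j\le u,\ a>0.$$
We work on this event.

Let $s=k/J$, and let $A_k(x)$ be the set of supporters of $x$ at exponent $s$. We have three properties:

- **(a)** $A_k(\theta)\supset G(s,u)\cap[1,M]$.
- **(b)** If $s>s_0$ and $\rho(x,\theta)<2\delta_{k-1}$, then $A_k(x)\subset G(s,u-c)$.
- **(c)** If $A_k(x)$ meets $A_k(\theta)$, then $\rho(x,\theta)<\delta_k$.

Property (a) follows from $p_u-p_{u-1}\ge1/(8u^2)$. For (b), use $p_{u-1}-p_{u-c}\ge1/(8u^2)$ and
$$2\delta_{k-1}+e^{-su}\le(8e^2+1)e^{-su}\le e^{-s(u-c)}.$$
For (c), note that $j=u$ is always tested in (3), and that $p_{u-1}>1/2$. So the balls of radius $2e^{-su}$ around $x$ and $\theta$ intersect.

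**Step 4. The votes are correct.** Let $n\notin E_1$. We prove by induction that
$$\rho(x_k,\theta)<\delta_k\qquad\text{for } k\le\min(\hat k,k_+). \tag{15}$$
For $k=0$, more than half of the values of $T^1_{m_u}$ lie in $B(\theta,1)$, and Lemma 1 applies.

Assume (15) at $k-1$. Then $\theta$ lies in the ball over which $x_k$ is chosen, so $w(A_k(x_k))\ge w(A_k(\theta))$.

If $s\le s_0$, then $1\in A_k(\theta)$ by (13) and (a). The other positions have total weight less than $1$, so $1\in A_k(x_k)$ as well.

If $s>s_0$, then by (b) both sets lie in $G(s,u-c)\cap[1,M]$. This set has positive weight, because $x_k$ has a supporter. The pair $(k,u)$ is not unstable, so by (a) each of the two sets carries more than half of this weight. They therefore intersect.

In both cases (c) gives (15).

For $k\le k_-$, the point $\theta$ has a supporter, by (14) and (a). So the procedure does not stop at such a step, and $\hat k\ge k_-$. By (4), $\hat\delta\le4e^{6-ru}\le K\psi_n$.

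If $\hat k\le k_+$, then (15) gives $\rho(\hat x,\theta)<\hat\delta$. Otherwise, by (4) again,
$$\rho(\hat x,\theta)\le\delta_{k_+}+\sum_{k\ge k_+}\delta_k\le12\,e^{-ru-\ln^3J}\le\psi_n/3.\qquad∎$$

## C Proof of Lemma 3

Apply (A2) with $\eta=\tau/J$. The resulting estimator has a position $i^*\le2\exp(H(J\ln J)^\alpha)\le M$. In the range considered, $J/2\le\ln m\le4J$, so $m^\eta=1+o(1)$.

Put $\sigma=r-\ln\Lambda(y_0)/y_0$. By (2),
$$\ln\frac{m^{-\sigma}}{\psi_m}=\frac{\ln m-y_0}{y_0}\ln\Lambda(y_0)+\ln\frac{\Lambda(y_0)}{\Lambda(\ln m)}=o(1),$$
uniformly in this range. Lowering $\sigma$ by a suitable amount $o(1/J)$ gives a multiple $s^*$ of $\tau/J$ with
$$m^\eta\psi_m\le m^{-s^*}\le(1+o(1))\psi_m.$$
Finally, $s^*\to r$. ∎

## D Proof of Lemma 4

Fix a large $J$, a value of $y_0$, and $s\in\mathcal S$. Suppose that (6) fails at $y_1<\dots<y_h$, with $y_{l+1}\ge y_l+D$. Then $|V(s,y_{l+1})|<(1-\tau^2)|V(s,y_l)|$, and $1\le|V(s,y_l)|\le M$ for $l<h$. Hence $h\le2+\tau^{-2}\ln M$.

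The values of $\ln n$ at which (6) fails are therefore covered by that many intervals of length $D$. Each interval corresponds to a set of $\mu$-measure $O(D/J)$.

There are $O(\ln^2J)$ values of $y_0$ and, for each, $O(\ln^4J)$ values of $s$. So the total measure for this $J$ is
$$O\Big(\frac{\ln^{12}J\,\ln M}{J}\Big)=O(\ln^{-2}J),$$
which is summable over the powers of $2$. ∎
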